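# Sharp fluctuation exponents for randomly alternated systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projection methods for finitely many systems of variational inequalities in a real Hilbert space, when the constraint set may be unbounded and no common solution is assumed. At each step one system is drawn independently at random and its projection steps are applied. For inverse-strongly monotone mappings with step sizes in the usual range, $x_n/n$ converges strongly, almost surely, to an explicit vector. We then determine the largest possible growth exponent for the standard deviation of a 1-Lipschitz function of $x_n$. It is $1/2$ if each system is solvable on its own, and $1$ without this assumption. For gradients of convex functions, which cover all proximal mappings, the two exponents drop to $1/4$ and $3/4$. The upper bounds hold in every Hilbert space, and all four exponents are attained in $\ell^2$. For bounded monotone mappings with nonzero escape velocity, we prove a functional central limit theorem for $\|x_n\|$, with a deterministic centering and an explicit variance.

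**Mathematics Subject Classification (2020):** Primary 49J40; Secondary 47H09, 60F17, 65K15.

**Keywords:** systems of variational inequalities, inconsistent problems, random products, inverse-strongly monotone mappings, fluctuation exponents

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given mappings $A_{ij}:C\to H$, where $1\le i\le m$ and $1\le j\le r$, the $i$th *system of variational inequalities* asks for $x^0,\dots,x^r\in C$ with $x^r=x^0$ and

$$\langle A_{ij}x^{j-1}+x^j-x^{j-1},\,x-x^j\rangle\ge0,\qquad\forall x\in C,\quad j=1,\dots,r.\tag{1.1}$$

Step sizes are absorbed into the mappings. For $r=1$ this is the classical variational inequality. For $r=2$ it is the general system of Ceng, Wang and Yao [2]. As they observed, the first components of its solutions are the fixed points of the *sweep*

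$$T_i=P_C(I-A_{ir})\cdots P_C(I-A_{i1}).$$

We consider three classes of data.

- **(I)** For some $L\in(0,2)$, every $A_{ij}$ is $1/L$-inverse strongly monotone.
- **(G)** For some $L\in(0,2)$, every $A_{ij}$ is the gradient of a convex function $f_{ij}:H\to\mathbb R$ with $L$-Lipschitz gradient.
- **(M)** Every $A_{ij}$ is monotone and has bounded range.

Condition (I) is the usual restriction $\lambda<2\alpha$ on the step size of an $\alpha$-inverse strongly monotone mapping, and (G) implies (I). Ceng, Wong and Latif treated two different systems at once.

**Theorem 1.1** [1, Theorem 3.1]. *Let $C$ be bounded, let $m=r=2$, and assume (I). Let $S:C\to C$ be a strict pseudocontraction with $\Omega=\operatorname{Fix}S\cap\operatorname{Fix}T_1\cap\operatorname{Fix}T_2\ne\emptyset$. Under conditions on its parameters, a viscosity scheme built from $T_1,T_2,S$ and a contraction $Q$ converges strongly to the point $x^*=P_\Omega Qx^*$.*

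Two unrelated systems will rarely share a solution, and on an unbounded set each may fail to have one. We ask what the sweeps do in that situation. We omit the viscosity term and study

$$x_{n+1}=T_{i_n}x_n,\qquad n\ge0,\tag{1.2}$$

where $x_0\in C$ is fixed and the $i_n$ are independent with $\mathsf P(i_n=i)=p_i>0$. This scheme includes constant-step stochastic gradient and stochastic proximal methods for finite sums, as well as random projections.

For one nonexpansive mapping, Pazy [3] identified the limit of $x_n/n$. Bauschke [4] and Bauschke and Moursi [5] determined this limit for compositions of projections and of averaged mappings, using the range theorem of Brezis and Haraux [6]. For stationary products taken in reverse order, the existence of a limit follows from Karlsson and Margulis [7]. Paik and Ryu [8] proved a law of large numbers and a variance bound for random coordinate updates of one mapping.

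Finer results usually rest on recurrence or curvature. Hermer, Luke and Sturm [9] proved convergence in law for averaged mappings in Euclidean space when an invariant measure exists. Strongly convex problems are treated in [10], and a central limit theorem for hyperbolic groups is proved in [11]. None of these structures is assumed here.

We measure fluctuations by the *spread* (compare [12])

$$\Delta_n=\sup\{\operatorname{sd}\phi(x_n):\ \phi:H\to\mathbb R\text{ is 1-Lipschitz}\},$$

where sd denotes standard deviation. It controls the norm, every coordinate and the distance to every set. Our main results give the following bounds.

| | each system solvable | no solvability assumed |
|---|---|---|
| (I) | $\Delta_n=O(n^{1/2})$ | $\Delta_n=o(n)$ |
| (G) | $\Delta_n\le n^{1/4+o(1)}$ | $\Delta_n\le n^{3/4+o(1)}$ |

The contributions are as follows.

(a) The second row is the main theorem (Theorem 3.2). It needs no strong convexity, no bound on the gradients and no restriction on the dimension. In particular, for convex losses that are bounded below, Lipschitz functions of the stochastic gradient iterates are subdiffusive. We know of no earlier bound of this kind.

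(b) All four exponents are optimal, already for two variational inequalities (Theorem 3.4).

(c) Under (I) or (M), the escape velocity $u=\lim x_n/n$ depends only on the ranges of the mappings, the set $C$ and the frequencies $p_i$. This holds for every stationary ergodic order (Theorem 3.1).

(d) Under (M), if $u\ne0$, the norm has a Gaussian limit at scale $\sqrt n$ with an explicit variance (Theorem 3.3). Without boundedness this can fail even under (G).

The key observation for (a) is that changing one index of the order increases the *squared* distance between two runs by at most a multiple of their current energies. The standard stability argument [13] adds up the distances themselves. We combine this observation with Marton's coupling [14], a self-improving inequality of Gehring type [15], the suffix averaging argument of Shamir and Zhang [16], and an induction on time scales.

## 2. Preliminaries

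The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $n$ or on the order. We put $p_*=\min_ip_i$, and $\mathcal F_k$ is the $\sigma$-field generated by $i_0,\dots,i_{k-1}$. Standard facts of convex analysis can be found in [17].

A mapping $A$ is $1/L$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge L^{-1}\|Ax-Ay\|^2$. A convex function $f$ on $H$ with $L$-Lipschitz gradient satisfies

$$\frac1{2L}\|\nabla f(x)-\nabla f(z)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2.\tag{2.1}$$

If also $f\ge0$, then $\|\nabla f\|^2\le2Lf$.

For fixed $i$ and $x\in C$ we write

$$x^0=x,\qquad g^j=A_{ij}x^{j-1},\qquad x^j=P_C(x^{j-1}-g^j),\qquad\gamma_i(x)=\Big(\sum_j\|g^j\|^2\Big)^{1/2}.$$

Since $P_C$ is nonexpansive, $\|x^j-x\|\le\sqrt r\,\gamma_i(x)$ and

$$\|x^j-z\|^2\le\|x^{j-1}-z\|^2-2\langle g^j,x^{j-1}-z\rangle+\|g^j\|^2,\qquad\forall z\in C.\tag{2.2}$$

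Under (I), a factor $P_C(I-A)$ decreases $\|x-y\|^2$ by at least $(2/L-1)\|Ax-Ay\|^2$. Hence

$$\|T_ix-T_iy\|^2+(2/L-1)\,|\gamma_i(x)-\gamma_i(y)|^2\le\|x-y\|^2.\tag{2.3}$$

Under (I) or (M) we also have

$$\|T_ix-T_iy\|^2+c\|(x-T_ix)-(y-T_iy)\|^2\le\|x-y\|^2+K_0.\tag{2.4}$$

Under (I) this holds with $K_0=0$, because compositions of averaged mappings are averaged. Under (M), displacements are bounded and each factor increases squared distances by a bounded amount.

A factor increases the distance from $x_0$ by at most $\|Ax_0\|$ under (I), and by at most $\sup_C\|Ax\|$ under (M). So all points of the first $n$ sweeps, including the intermediate ones, lie within distance $Kn$ of $x_0$.

Let $B=\{w\in H:\sup_{x\in C}\langle w,x\rangle<\infty\}$ be the barrier cone of $C$, and define

$$R_i=\sum_j\operatorname{conv}A_{ij}(C),\qquad R=\overline{\sum_ip_iR_i+B},\qquad u=-P_R0,\qquad\sigma_i=\sup_{a\in R_i}\langle a,u\rangle.\tag{2.5}$$

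The projection inequality gives $\sup_{a\in R}\langle a,u\rangle=-\|u\|^2$. Therefore $\langle w,u\rangle\le0$ for $w\in B$, each $\sigma_i$ is finite, and $\sum_ip_i\sigma_i=-\|u\|^2$.

Part (b) of the next lemma is a form of the Brezis–Haraux condition [6].

**Lemma 2.1.** *Assume (I) or (M).*

*(a) For $x\in C$, we have $x-T_ix\in R_i+B$. In particular $\langle T_ix-x,u\rangle\ge-\sigma_i$.*

*(b) For every $a\in R_i+B$ there are $c,K>0$ such that*

$$\|T_ix-x_0\|^2+c\gamma_i(x)^2\le\|x-x_0\|^2-2\langle a,x-x_0\rangle+K,\qquad\forall x\in C.$$

*Proof.* The vector $x^{j-1}-g^j-x^j$ is normal to $C$ at $x^j$, so it lies in $B$. Summing over $j$ gives (a).

For (b), fix $y\in C$, put $A=A_{ij}$ and write

$$\langle g^j,x^{j-1}-x_0\rangle=\langle Ay,x^{j-1}-x_0\rangle+\langle g^j-Ay,x^{j-1}-y\rangle+\langle g^j-Ay,y-x_0\rangle.$$

Under (I) the middle term is at least $L^{-1}\|g^j-Ay\|^2$, and $2/L>1$. Under (M) it is nonnegative and $g^j$ is bounded. In both cases (2.2) gives

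$$\|x^j-x_0\|^2+c\|g^j\|^2\le\|x^{j-1}-x_0\|^2-2\langle Ay,x^{j-1}-x_0\rangle+K.$$

By taking convex combinations we may replace $Ay$ by any point of $\operatorname{conv}A(C)$. Now sum over $j$ and replace $x^{j-1}$ by $x$ in the inner products. The error is at most $K\gamma_i(x)$, which is absorbed by $\frac c2\gamma_i(x)^2$ and a constant. Finally, adding an element of $B$ to $a$ only changes $K$. □

**Lemma 2.2.** *Let $\Lambda,\beta_k,t_k\ge0$ satisfy $t_k^2\le\Lambda^2+2\sum_{l<k}\beta_lt_l$ for $k\le n$. Then $t_n\le\Lambda+\sum_{l<n}\beta_l$.*

*Proof.* Let $q_k$ be the square root of the right side. Then $q_{k+1}^2=q_k^2+2\beta_kt_k\le(q_k+\beta_k)^2$. □

**Lemma 2.3** (Marton [14]). *Let $\mathsf Q$ be the law of $(i_0,\dots,i_{n-1})$ conditioned on an event of probability at least $1/2$. There is a coupling of $(i_k)$ with a sequence $(i_k')$ of law $\mathsf Q$ such that*

$$\delta_k=\mathsf P(i_k\ne i'_k\mid i_l,i'_l,\ l<k)$$

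*satisfies $\sum_{k<n}\mathsf E\delta_k^2\le1$.*

*Proof.* Given both pasts, take a maximal coupling of $(p_i)$ with the $\mathsf Q$-conditional law of $i_k'$. Then $\delta_k$ is their total variation distance. Pinsker's inequality and the chain rule for relative entropy give $\sum_k\mathsf E\delta_k^2\le\frac12\log2$. □

## 3. Strong convergence and fluctuation theorems

We begin with the velocity and the first row of the table. Put $\bar T=\sum_ip_iT_i$ and $y_n=\bar T^nx_0$.

**Theorem 3.1.** *Assume (I) or (M), and let $(i_n)$ be any stationary ergodic sequence with $\mathsf P(i_0=i)=p_i$. Then $y_n/n\to u$, and $x_n/n\to u$ strongly with probability one. In particular $\Delta_n=o(n)$. If each system is solvable, then $\|x_n-x_0\|\le K\sqrt n$ for every order, so $\Delta_n=O(\sqrt n)$.*

*Proof.* Translate so that $x_0=0$. Given $\varepsilon>0$, choose $a_i\in R_i+B$ such that $\bar a=\sum p_ia_i$ satisfies $\|\bar a\|\le\|u\|+\varepsilon$. For an integer $\tau\ge1$ put

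$$\bar a_k=\frac1\tau\sum_{l=0}^{\tau-1}a_{i_{k+l}},\qquad d_k=\sum_{l=0}^{\tau-1}\Big(1-\frac{l+1}\tau\Big)a_{i_{k+l}}.$$

The vectors $d_k$ are bounded, $a_{i_k}=\bar a_k+d_k-d_{k+1}$, and

$$\sum_{k<n}\langle d_k-d_{k+1},x_k\rangle=\sum_{k<n}\langle d_{k+1},x_{k+1}-x_k\rangle-\langle d_n,x_n\rangle.$$

Sum Lemma 2.1(b) along the orbit. The terms $c\gamma_{i_k}(x_k)^2$ absorb the right side above up to $Kn$, so

$$\|x_n\|^2\le Kn+2\sum_{k<n}\|\bar a_k\|\,\|x_k\|.$$

Lemma 2.2 and Birkhoff's theorem give $\limsup\|x_n\|/n\le\mathsf E\|\bar a_0\|$. Letting $\tau\to\infty$ and then $\varepsilon\to0$, we get $\limsup\|x_n\|/n\le\|u\|$. Lemma 2.1(a) and Birkhoff's theorem give $\liminf\langle x_n,u\rangle/n\ge\|u\|^2$. These two facts imply $x_n/n\to u$. By bounded convergence, $\Delta_n^2\le\mathsf E\|x_n-nu\|^2=o(n^2)$.

Averaging Lemma 2.1 over $i$ gives $\|y_{n+1}\|^2\le\|y_n\|^2+2\|\bar a\|\|y_n\|+K$ and

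$$\langle y_{n+1}-y_n,u\rangle\ge\|u\|^2.\tag{3.1}$$

So $y_n/n\to u$ in the same way. If each $T_i$ has a fixed point, then $0\in R_i+B$, and Lemma 2.1(b) with $a=0$ proves the last assertion. □

We turn to the class (G). Suppose that

$$\textstyle\sum_jf_{ij}\ \text{ is bounded below on }C\text{ for each }i.\tag{3.2}$$

This holds when each system is solvable. Indeed, at a fixed point of $T_i$ we have $-\sum_jg^j\in B$, and each $f_{ij}$ has an affine minorant with slope $g^j$.

By Fenchel duality [17, Chapter 15], (3.2) provides vectors $a_{ij}$ such that $f_{ij}-\langle a_{ij},\cdot\rangle$ is bounded below on $H$ and $\langle\sum_ja_{ij},\cdot\rangle$ is bounded below on $C$. Add constants to these functions to obtain, respectively, $\tilde f_{ij}\ge0$ on $H$ and $\ell_i\ge L^{-1}\sum_j\|a_{ij}\|^2$ on $C$. Define the energies

$$F_i=\sum_j\tilde f_{ij}+\ell_i,\qquad V=\sum_ip_iF_i.$$

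Then $F_i$ differs from $\sum_jf_{ij}$ by a constant, and $0\le F_i\le V/p_*$ on $C$. If all $f_{ij}\ge0$, we simply take $a_{ij}=0$ and $F_i=\sum_jf_{ij}$.

**Lemma 3.1.** *Assume (G) and (3.2), and put $\rho=(1+2rL/\sqrt{p_*})^2$. There are positive constants $K_r$, depending only on $r$, and $a\le b$, depending only on $L$ and $r$, such that for all $x,z\in C$:*

*(i) $\gamma_i(x)^2\le K_rLF_i(x)$, the function $\sqrt V$ is $\sqrt{rL}$-Lipschitz on $C$, and $V(T_ix)\le\rho V(x)$;*

*(ii) $\|T_ix-z\|^2\le\|x-z\|^2-2F_i(x)+2F_i(z)+K_r\gamma_i(x)^2$;*

*(iii) $\|T_ix-z\|^2\le\|x-z\|^2-aF_i(x)+bF_i(z)$.*

*There is also $L_0=L_0(r,p_*)>0$ such that we can take $b\rho/a<2$ whenever $L<L_0$.*

*Proof.* (i) We have

$$\sum_j\|\nabla f_{ij}(x)\|^2\le4L\sum_j\tilde f_{ij}(x)+2\sum_j\|a_{ij}\|^2\le4LF_i(x).\tag{3.3}$$

The factors of $T_i$ are nonexpansive, so $\|x^j-x\|\le\sum_l\|\nabla f_{il}(x)\|\le2\sqrt{rLF_i(x)}$. Hence $\gamma_i(x)\le2(1+rL)\sqrt{LF_i(x)}$. Also $\|\nabla V(x)\|\le2\sqrt{rLV(x)}$, so (2.1) gives

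$$V(z)\le\big(\sqrt{V(x)}+\sqrt{rL}\,\|z-x\|\big)^2.$$

This is the Lipschitz bound, and $z=T_ix$ gives the last claim.

(ii) Write $\gamma=\gamma_i(x)$, $D=\|T_ix-z\|^2-\|x-z\|^2$ and $\Sigma=\sum_j\big(f_{ij}(x^{j-1})-f_{ij}(z)\big)$. By (2.1) and (2.2),

$$D\le-2\Sigma+\gamma^2-\frac1L\sum_j\|g^j-\nabla f_{ij}(z)\|^2.\tag{3.4}$$

The upper bound in (2.1) and $\|x^{j-1}-x\|\le\sqrt r\gamma$ give $\Sigma\ge F_i(x)-F_i(z)-(r+r^2)\gamma^2$. This proves (ii).

(iii) We also have

$$\begin{aligned}\Sigma&=\sum_j\tilde f_{ij}(x^{j-1})+\ell_i(x)+\sum_j\langle a_{ij},x^{j-1}-x\rangle-F_i(z)\\&\ge\frac1{2L}\sum_j\|g^j-a_{ij}\|^2-r\gamma\sqrt{LF_i(z)}-F_i(z),\end{aligned}$$

since $\sum_j\|a_{ij}\|^2\le LF_i(z)$. Insert this in (3.4), expand the squares and use (3.3) at $z$. We obtain

$$D\le-(2/L-1)\gamma^2+K\gamma\sqrt{F_i(z)}+2F_i(z)\le-c\gamma^2+KF_i(z).$$

A convex combination of this inequality with (ii) eliminates $\gamma^2$ and gives (iii).

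For small $L$, parts (i) and (ii) allow $a=2-K_r^2L$ and $b=2$. Then $b\rho/a\to1$ as $L\to0$. □

We can now prove the main result.

**Theorem 3.2.** *Assume (G), and let the order be independent as in (1.2). There is a function $\psi(n)=\exp\big(K(\log\log(n+3))^2\big)=n^{o(1)}$, with $K$ depending only on $L,r,p_*$, for which the following hold.*

*(a) If (3.2) holds, in particular if each system is solvable, then*

$$\Delta_n^2\le K\,V(x_0)\,\sqrt n\,\psi(n),$$

*where $K$ depends only on $L,r,p_*$.*

*(b) Without (3.2), $\Delta_n^2=O\big(n^{3/2}\psi(n)\big)$.*

*If $L<L_0(r,p_*)$, the factor $\psi(n)$ can be omitted in both parts.*

*Proof.* In Steps 1–5 we assume (3.2), put $V_0=V(x_0)$, and allow constants to depend only on $L,r,p_*$. In particular, the estimates apply to every starting point. We may assume $V_0>0$, since otherwise the orbit is constant.

Summing Lemma 3.1(iii), we get for every order and every $z\in C$

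$$\|x_s-z\|^2+a\sum_{k<s}F_{i_k}(x_k)\le\|x_0-z\|^2+\frac b{p_*}\,sV(z).\tag{3.5}$$

With $z=x_0$ this yields

$$\|x_s-x_0\|^2\le KsV_0,\qquad\sum_{k<s}\mathsf EV(x_k)\le KsV_0.\tag{3.6}$$

**Step 1.** For $1<q\le2$,

$$\Delta_n^2\le K\Big(\sum_{k<n}\mathsf EV(x_k)^q\Big)^{1/q}.\tag{3.7}$$

For any indices $i,i'$, two applications of Lemma 3.1(iii), followed by part (i), give

$$\begin{aligned}\|T_ix-T_{i'}x'\|^2&\le\|x-T_{i'}x'\|^2+bF_i(T_{i'}x')\\&\le\|x-x'\|^2+bF_{i'}(x)+bF_i(T_{i'}x')\\&\le\|x-x'\|^2+K\big(V(x)+V(x')\big).\end{aligned}$$

When $i=i'$ the distance does not increase. So two runs from $x_0$ satisfy

$$\|x_n-x_n'\|^2\le K\sum_{k<n:\ i_k\ne i_k'}\big(V(x_k)+V(x_k')\big).\tag{3.8}$$

Let $\phi$ be 1-Lipschitz and let $\mu$ be a median of $\phi(x_n)$. Apply Lemma 2.3 to the event $\{\phi(x_n)\le\mu\}$. Then $(\phi(x_n)-\mu)_+\le\|x_n-x_n'\|$. The energies in the $k$th term of (3.8) depend only on indices before time $k$. Hence

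$$\mathsf E(\phi(x_n)-\mu)_+^2\le K\sum_{k<n}\mathsf E\big[\delta_k\big(V(x_k)+V(x_k')\big)\big].$$

The conjugate exponent $q'$ is at least $2$ and $\delta_k\le1$, so $\sum_k\mathsf E\delta_k^{q'}\le1$. Since $\mathsf Q$ has density at most $2$, we have $\mathsf EV(x_k')^q\le2\mathsf EV(x_k)^q$. Hölder's inequality now bounds the last sum as in (3.7). The same argument applies to $-\phi$, and $\operatorname{Var}\phi(x_n)\le\mathsf E(\phi(x_n)-\mu)^2$. This proves (3.7).

**Step 2.** There is $q_0\in(1,2]$ such that

$$\Delta_n^2\le KV_0\,n^{1/q_0},\tag{3.9}$$

and $q_0=2$ is allowed when $L<L_0$.

Put $\Gamma=b\rho/a$. For $t\ge V_0$, let $d_k$ be the distance from $x_k$ to the closed convex set $\{z\in C:V(z)\le\rho t\}$. Note that $d_0=0$. If $V(x_k)\le t$, then $d_k=d_{k+1}=0$ by Lemma 3.1(i). Otherwise apply Lemma 3.1(iii) with $z$ the nearest point of that set. In both cases,

$$\mathsf E[d_{k+1}^2\mid\mathcal F_k]\le d_k^2-a\big(V(x_k)-\Gamma t\big)\mathbf 1_{\{V(x_k)>t\}}.$$

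Let $Y=V(x_k)$, where $k$ is chosen independently and uniformly from $\{0,\dots,n-1\}$. Summing the last inequality gives

$$\mathsf E[Y;Y>t]\le\Gamma t\,\mathsf P(Y>t),\qquad\forall t\ge V_0.$$

The variable $Y$ is bounded, and for $q>1$,

$$\mathsf EY^q=(q-1)\int_0^\infty t^{q-2}\,\mathsf E[Y;Y>t]\,dt\le V_0^{q-1}\mathsf EY+\Gamma\frac{q-1}q\,\mathsf EY^q.$$

Choose $q_0\in(1,2]$ with $\Gamma(q_0-1)<q_0$. By (3.6), $\mathsf EY^{q_0}\le KV_0^{q_0}$, and (3.7) gives (3.9). If $\Gamma<2$ we may take $q_0=2$, which proves (a) without the factor $\psi$ for $L<L_0$.

For larger $L$, the next three steps improve the small power saving in (3.9) to the optimal one.

**Step 3.** We claim that

$$\mathsf EV(x_n)\le KV_0\log^3(n+2).\tag{3.10}$$

Put $G_k=(\mathsf E\gamma_{i_k}(x_k)^2)^{1/2}$. Fix $s\ge1$, and let $(x_k')$ start at $x_0$ and use the shifted order $i_s,i_{s+1},\dots$. By (2.3) and (3.6),

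$$\sum_{k\ge0}\big|\gamma_{i_{s+k}}(x_{s+k})-\gamma_{i_{s+k}}(x_k')\big|^2\le K\|x_s-x_0\|^2\le KsV_0.$$

The pair $(x_k',i_{s+k})$ has the same law as $(x_k,i_k)$. The triangle inequality in $L^2$ therefore gives

$$\sum_{k\ge0}(G_{k+s}-G_k)^2\le KsV_0.$$

Fix $n$ and let $\bar G_s=s^{-1}\sum_{l<s}G_{n+l}$. By the Cauchy–Schwarz inequality, $|\bar G_{2s}-\bar G_s|\le K\sqrt{V_0}$. For $s\ge n$, Lemma 3.1(i) and (3.6) give $\bar G_s\le K\sqrt{V_0}$. Summing over dyadic values of $s$, we obtain

$$G_n=\bar G_1\le K\sqrt{V_0}\,\log(n+2).$$

We pass from gradients to values as in [16]. Let $v_k=\mathsf EV(x_k)$, and let $U_h$ be the mean of $v_{n-h+1},\dots,v_n$. Apply Lemma 3.1(ii) with $z=x_{n-h}$ at the steps $n-h,\dots,n$, sum, and take expectations. This gives

$$U_{h+1}\le v_{n-h}+\Lambda,\qquad\Lambda=KV_0\log^2(n+2).$$

Since $hU_h=(h+1)U_{h+1}-v_{n-h}$, it follows that $U_h\le U_{h+1}+\Lambda/h$. Now $v_n=U_1$ and $U_{n+1}\le KV_0$, so (3.10) follows.

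**Step 4.** Write $\mathsf E_x$ for expectation when the iteration starts at $x$. Let $M(n)$ be the least number $M\ge1$ such that

$$\mathsf E_xV(x_k)^2\le M\,V(x)^2,\qquad\forall x\in C,\quad k\le n.$$

It is nondecreasing, and $M(n)\le\rho^{2n}$. Define the 1-Lipschitz function

$$N_s(x)=\inf_{z\in C}\big(\|x-z\|^2+sV(z)\big)^{1/2}.$$

We claim that

$$\mathsf E_xV(x_s)^2\le KM(s)\,s^{-2}N_s(x)^4,\qquad\forall x\in C.\tag{3.11}$$

Start at $x$ and take the infimum over $z$ in (3.5), using also the Lipschitz bound for $\sqrt V$. For every order we get

$$\sum_{k<s}F_{i_k}(x_k)\le KN_s(x)^2,\qquad V(x_s)\le KN_s(x)^2.\tag{3.12}$$

Given $\mathcal F_k$, the event $F_{i_k}(x_k)\ge V(x_k)$ has probability at least $p_*$. By Azuma's inequality it occurs for at least $p_*s/2$ values of $k<s$, except on an event of probability at most $e^{-cs}$. Hence, for a suitable constant $K_1$, the stopping time

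$$\tau=\min\{k:\ V(x_k)\le K_1N_s(x)^2/s\}$$

satisfies $\mathsf P(\tau\ge s)\le e^{-cs}$. On $\{\tau<s\}$ use the Markov property at $\tau$, and on $\{\tau\ge s\}$ use (3.12). This gives

$$\mathsf E_xV(x_s)^2\le M(s)K_1^2s^{-2}N_s(x)^4+Ke^{-cs}N_s(x)^4,$$

which implies (3.11).

**Step 5.** We show that $M(n)\le K\psi(n)$.

Let $\theta=(1+1/q_0)/2<1$ and $s=\lceil n^\theta\rceil$. For $k\le n$, put $X=N_s(x_k)$. Since $N_s^2\le sV$ on $C$, the estimates (3.10), (3.6) and (3.9) give, in turn,

$$(\mathsf EX)^2\le KsV_0\log^3(n+2),\qquad|X-\mathsf EX|^2\le KnV_0,\qquad\operatorname{Var}X\le Kn^{1/q_0}V_0.$$

The last two bounds yield $\mathsf E|X-\mathsf EX|^4\le Kn^{2\theta}V_0^2$. Therefore

$$\mathsf EN_s(x_k)^4\le Ks^2V_0^2\log^6(n+2),\qquad\forall k\le n.$$

For $s\le k\le n$, apply (3.11) with the starting point $x_{k-s}$. For $k<s$, use the definition of $M(s)$. As $x_0$ was arbitrary, we conclude that

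$$M(n)\le K\log^6(n+2)\,M(\lceil n^\theta\rceil).$$

After $O(\log\log n)$ applications of this inequality, the argument of $M$ is bounded by a constant. Each application adds $O(\log\log n)$ to the logarithm. So $M(n)\le K\psi(n)$, and (3.7) with $q=2$ proves (a).

**Step 6.** We deduce (b). All points of the first $n$ sweeps lie in a ball $\mathcal B_n$ of radius $Kn$ about $x_0$. Replace $f_{ij}$ by

$$f_{ij}+\frac1{2n}\operatorname{dist}(\cdot,\mathcal B_n)^2+K'n.$$

This leaves $x_0,\dots,x_n$ unchanged. Since $f_{ij}(x)\ge f_{ij}(x_0)-\|\nabla f_{ij}(x_0)\|\|x-x_0\|$, the new functions are nonnegative for some $K'$ independent of $n$. Their gradients are $(L+1/n)$-Lipschitz, and their energy at $x_0$ is $O(n)$. For large $n$, apply (a) with a fixed $L'\in(L,2)$, chosen below $L_0$ if $L<L_0$. Enlarging the constant in $\psi$ if necessary, we obtain (b). □

When the displacements stay bounded, the fluctuation in the direction of escape can be identified exactly. The idea is to compare $x_k$ with the deterministic orbit shifted both forward and backward in time.

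**Theorem 3.3.** *Let the order be independent as in (1.2). Assume either (M), or (I) together with $\sup_{n,i}\|T_iy_n-y_n\|<\infty$. Then $\mathsf E\|x_n-y_n\|^2=O(n)$. If $u\ne0$, then*

$$\Big(\frac{\|x_{\lfloor nt\rfloor}\|-\|y_{\lfloor nt\rfloor}\|}{\sqrt n}\Big)_{0\le t\le1}$$

*converges in law to a Brownian motion with variance parameter*

$$\varsigma^2=\frac1{\|u\|^2}\sum_ip_i\big(\sigma_i+\|u\|^2\big)^2.$$

*Proof.* **Step 1.** The vectors $\xi_i(l)=T_iy_l-y_{l+1}$ are bounded, and $\sum_ip_i\xi_i(l)=0$. Expand $\|T_ix-T_iy_l+\xi_i(l)\|^2$, and use the second term of (2.4) to absorb the difference between $T_ix-T_iy_l$ and $x-y_l$ in the cross term. We get

$$\|T_ix-y_{l+1}\|^2\le\|x-y_l\|^2+2\langle x-y_l,\xi_i(l)\rangle+K.\tag{3.13}$$

Put $z_k=x_k-y_k$ and $Z_n=\max_{k\le n}\|z_k\|$. Then (3.13) gives $\mathsf E\|z_k\|^2\le Kk$. The martingale $\sum_{k<n}\langle z_k,\xi_{i_k}(k)\rangle$ thus has variance at most $Kn^2$. By (3.13) and Doob's inequality, $\mathsf EZ_n^2\le Kn$.

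**Step 2.** Let $W_k=-\sum_{l<k}(\sigma_{i_l}+\|u\|^2)$ and $D_k=\langle z_k,u\rangle-W_k$. We claim that

$$\mathsf E\max_{k\le n}|D_k|=o(\sqrt n).\tag{3.14}$$

The numbers $\eta_i(l)=\langle T_iy_l-y_l,u\rangle+\sigma_i$ are bounded, and they are nonnegative by Lemma 2.1(a). With $\bar\eta=\sum_ip_i\eta_i$, we have

$$\langle\xi_i(l),u\rangle=-(\sigma_i+\|u\|^2)+\eta_i(l)-\bar\eta(l).$$

Moreover, Theorem 3.1 gives

$$\sum_{l<n}\bar\eta(l)=\langle y_n-y_0,u\rangle-n\|u\|^2=o(n).\tag{3.15}$$

Fix $\kappa\ge1$ and let $h=\lceil\kappa\sqrt n\rceil$. Below, $n$ is large in terms of $\kappa$, and $K$ does not depend on $\kappa$. By (2.4), convexity and Theorem 3.1,

$$\|y_{l+h}-y_l\|^2\le\|y_h-y_0\|^2+K_0n\le h^2\|u\|^2+Kn,\qquad\forall l\le n.$$

By (3.1), $\langle y_{l+h}-y_l,u\rangle\ge h\|u\|^2$. Hence, for either choice $\ell=\pm h$ and for $h\le k\le n$,

$$y_{k+\ell}-y_k=\ell u+w_k,\qquad\|w_k\|^2\le Kn,\qquad0\le\ell\langle w_k,u\rangle\le Kn.$$

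Since $x_k-y_{k+\ell}=z_k-w_k-\ell u$, it follows that

$$\Big|\,\|x_k-y_{k+\ell}\|^2-h^2\|u\|^2+2\ell\langle z_k,u\rangle\Big|\le K(n+Z_n^2).$$

Now sum (3.13) for the pairs $(x_l,y_{l+\ell})$ with $h\le l<k$. We obtain

$$-2\ell(D_k-D_h)\le K(n+Z_n^2)+2|M_k'|+2h|M_k''|,\tag{3.16}$$

where

$$M_k'=\sum_{l=h}^{k-1}\langle z_l-w_l,\xi_{i_l}(l+\ell)\rangle,\qquad M_k''=\sum_{l=h}^{k-1}(\eta_{i_l}-\bar\eta)(l+\ell).$$

Both are martingales. The first has variance at most $Kn^2$. The second has variance $o(n)$, by (3.15) and $\eta_i^2\le K\eta_i$. Use (3.16) for both signs of $\ell$, divide by $2h$, and apply Doob's inequality:

$$\mathsf E\max_{h\le k\le n}|D_k-D_h|\le K\sqrt n/\kappa+o(\sqrt n).$$

Step 1 and Doob's inequality also give $\mathsf E\max_{k\le h}|D_k|\le K\sqrt h=o(\sqrt n)$. Letting $\kappa\to\infty$ proves (3.14).

**Step 3.** Suppose that $u\ne0$. We have $\|x_k\|-\|y_k\|=\langle z_k,e_k\rangle$, where $e_k=(x_k+y_k)/(\|x_k\|+\|y_k\|)$. By Theorem 3.1, $e_k\to u/\|u\|$ almost surely. Steps 1 and 2 therefore show that

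$$n^{-1/2}\max_{k\le n}\big|\,\|x_k\|-\|y_k\|-W_k/\|u\|\,\big|\to0$$

in probability. Donsker's theorem for the centered random walk $W_k$ completes the proof. □

Next we show that no exponent in the table can be lowered.

**Theorem 3.4.** *Let $L\in(0,2)$ and let $\varepsilon_n\to0$. Take $C=H=\ell^2$, $m=2$, $r=1$, $p_1=p_2=1/2$ and $x_0=0$. In each of the following cases there are data for which $\Delta_n\ge\varepsilon_nn^\chi$ for infinitely many $n$:*

*(a) $\chi=1/4$, with (G) and both systems solvable;*

*(b) $\chi=1/2$, with (I) and both systems solvable;*

*(c) $\chi=3/4$, with (G);*

*(d) $\chi=1$, with (I).*

*In (c) and (d) we can arrange that $u\ne0$ and that the lower bound holds for $\operatorname{sd}\|x_n\|$ itself.*

*Proof.* A *block* is a pair of mappings $A_\pm$ on a Euclidean space, with the iteration $X_{k+1}=X_k-A_{\omega_k}X_k$, $X_0=0$. Here the $\omega_k$ are independent fair signs. For each large integer $N$ we construct a block in the required class and a time $n\asymp N$. They will have the following properties, with constants independent of $N$.

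- In (a) and (b), each of $A_\pm$ has a zero of norm at most $K$, and some 1-Lipschitz function of $X_n$ has standard deviation at least $cn^\chi$.
- In (c) and (d), $\|A_\pm0\|\le K$ and $\operatorname{sd}\|X_n\|^2\ge cn^{1+\chi}$. In addition, each block satisfies (M) or has bounded orbits, with bounds that may depend on $N$.

**Step 1. Assembling the blocks.** Replacing $A_\pm$ by $aA_\pm(\cdot/a)$ preserves the class and multiplies orbits by $a$. Take the orthogonal direct sum of blocks with increasing times $n_j$ and scales $a_j=2^{-j}/n_{j-1}$, where $n_0=1$. The values at the origin are square summable, so the sum is defined on $\ell^2$ and lies in the same class.

In (a) and (b) the zeros are square summable, so both systems are solvable. Moreover $\Delta_{n_j}\ge ca_jn_j^\chi$. Since $a_j$ is fixed before $n_j$ is chosen, we can ensure that $ca_j\ge\varepsilon_{n_j}$.

In (c) and (d), add one coordinate on which both mappings equal $-1$, so that $u\ne0$. Let $n=n_j$, and let $X_n$ be the unscaled orbit of block $j$. The later blocks contribute a vector of norm $O(1)$. The earlier coordinates are within $K_j\sqrt n$ of a deterministic vector in $L^2$, by Theorem 3.3 or by boundedness. Here $K_j$ depends only on the earlier blocks.

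Thus $\|x_n\|$ is within $K_j\sqrt n$ in $L^2$ of $U=(\Lambda^2+a_j^2\|X_n\|^2)^{1/2}$, where $\Lambda$ is deterministic and $U\le Kn$. Since $\operatorname{sd}U^2\le2Kn\operatorname{sd}U$, we get

$$\operatorname{sd}\|x_n\|\ge ca_j^2n^\chi-K_j\sqrt n.$$

This exceeds $\varepsilon_nn^\chi$ if $n_j$ is large enough.

**Step 2. Blocks for (d) and (b).** On $\mathbb C=\mathbb R^2$ let

$$A_\pm x=\Big(\frac2{LN}\mp\frac{\mathrm i}{\sqrt N}\Big)x-1,\qquad n=N.$$

For large $N$, condition (I) holds and $I-A_\pm$ are strict contractions. Expanding the linear recursion and applying Donsker's theorem to the reversed signs, we see that $X_N/N$ converges in law to

$$J=\int_0^1e^{-(2/L-1/2)t+\mathrm i\beta(t)}\,dt,$$

where $\beta$ is standard Brownian motion. The functional $|J|$ is continuous in the path and takes different values at the paths $0$ and $2\pi t$. Wiener measure has full support, so $|J|$ is not constant. As $|X_N|\le N$, we obtain $\operatorname{sd}|X_N|\ge cN$ and $\operatorname{sd}|X_N|^2\ge cN^2$.

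This is the block for (d). The zeros of $A_\pm$ have modulus at most $\sqrt N$, so scaling by $N^{-1/2}$ gives the block for (b).

**Step 3. The block for (a).** Let $h_w$ be the convex function with $h_w(0)=0$ and $h_w'(t)=\min(1,t_+/w)$. Put

$$w=4/L,\qquad\kappa=4\sqrt w,\qquad b^2=\frac w{(3\kappa+3)\sqrt N},\qquad\lambda=b\sqrt N\asymp N^{1/4}.$$

On $\mathbb R^3$ define

$$f_\pm(s,y,z)=h_w(13w-4t\pm y)+h_w(t\pm bz),\qquad t=s/\sqrt N.$$

For large $N$ the gradients are $L$-Lipschitz. They vanish at $(0,\mp13w,0)$.

The increments of $t_k$ have absolute value at most $4/N$. If $t_k\le3w$, the first $h_w'$ equals $1$ for at least one sign, so the conditional mean increment is at least $1/N$. Let $n'=\lceil3wN\rceil$ and $n=n'+N$. By Doob's inequality, the martingale part of $t_k$ tends to zero in probability, uniformly for $k\le n$. By considering the last previous time, if any, at which $t>3w$, we find that

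$$t_k\ge2w\quad\text{for all }n'\le k\le n\tag{3.17}$$

with probability $1-o(1)$.

Since $h_w'$ is nondecreasing, $\mathsf E[z_{k+1}^2\mid\mathcal F_k]\le z_k^2+b^2$. So $|z_{n'}|\le\kappa\lambda$ with probability at least $3/4$. Let $S_k=-b\sum_{n'\le l<k}\omega_l$ for $n'\le k\le n$. Each of the events

$$\{\max_k|S_k|\le\lambda\},\qquad\{\max_k|S_k|\le(2\kappa+3)\lambda,\ \ S_n\ge(2\kappa+2)\lambda\}$$

is independent of $\mathcal F_{n'}$ and has probability at least $c$.

Intersect either event with (3.17) and $\{|z_{n'}|\le\kappa\lambda\}$. By induction, $b|z_k|\le w$ and $z_k=z_{n'}+S_k$ throughout. Thus $|z_n|\le(\kappa+1)\lambda$ in the first case and $|z_n|\ge(\kappa+2)\lambda$ in the second. Hence $\operatorname{sd}|z_n|\ge cN^{1/4}$.

**Step 4. The block for (c).** Now put

$$b^2=\sqrt N/200,\qquad\lambda=b\sqrt N\asymp N^{3/4},\qquad w=2(1+b^2)/L,\qquad v=8/L.$$

Let $n=3N$, and on $\mathbb R^4$ define

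$$f_\pm(s,z,y,y')=-2s+h_w(s-2N\pm bz)+h_v(N+z-y)+h_v(N-z-y').$$

The gradients are bounded and $L$-Lipschitz, and they equal $(-2,0,-1,-1)$ at the origin. Write $Y=y-N$ and $Y'=y'-N$. Both are nondecreasing along the orbit, and $s$ increases by at least $1$ at each step.

During the first $N$ steps the term $h_w$ is inactive. So $s_N=2N$, $z_N=0$ and $-v\le Y_N=Y_N'\le0$.

For $\mathbf z=(z,Y,Y')$, each term $h_v$ produces an increment whose inner product with $\mathbf z$ is nonpositive. The term $h_w$ does so in conditional mean. Each increment of $\mathbf z$ has squared norm at most $2b^2$, so $\mathsf E\|\mathbf z_{2N}\|^2\le3\lambda^2$. Thus $\|\mathbf z_{2N}\|\le3\lambda$ with probability at least $2/3$. Condition on such a state.

For $2N\le k\le3N$ let $S_k=-b\sum_{2N\le l<k}\omega_l$. Put $\zeta=(z+Y-Y')_{2N}$, so that $|\zeta|\le6\lambda$. Since $s_k-2N\ge N$, we have $h_w'=1$ as long as $b|z_k|\le N-w$. During that time

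$$z_k=\zeta+S_k-Y_k+Y_k'.\tag{3.18}$$

Suppose that $|\zeta+S_k|\le\Lambda$ throughout, where $3\lambda\le\Lambda\le56\lambda$. The variable $Y$ increases, by at most $1$, only when $Y<z$, that is, when $2Y<\zeta+S+Y'$. A symmetric statement holds for $Y'$. By induction, $\max(Y,Y')\le\Lambda+2$ and $|z|\le3\Lambda$. Hence $b|z|\le0.84N$, and (3.18) remains valid until time $3N$.

Each of the following events has probability at least $c$.

- $\max_k|S_k|\le\lambda$. With $\Lambda=7\lambda$ we get $Y_n+Y_n'\le14\lambda+4$.
- $\max_k|S_k|\le50\lambda$, and $S_k\ge46\lambda$ for $k\ge5N/2$. During this last period $z-Y\ge2\lambda-v\ge v$ whenever $Y\le19\lambda$, so $Y$ then increases by $1$. Since $\lambda=o(N)$, we get $Y_n+Y_n'\ge19\lambda-v$.

On both events $s_n=s_{2N}+N$, and

$$\|X_n\|^2=s_n^2+2N^2+2N(Y_n+Y_n')+O(\lambda^2).$$

The values on the two events therefore differ by at least $N\lambda$. Hence $\operatorname{sd}\|X_n\|^2\ge cN^{7/4}$, as required. □

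We close with three special cases, each with an independent order. The first returns to the mappings of Theorem 1.1.

**Corollary 3.1.** *Let $T_1,T_2$ be the sweeps of two general systems satisfying (I), let $S:C\to C$ be a $k$-strict pseudocontraction, and put $T_3=(1-\delta)I+\delta S$ with $0<\delta<1-k$. Then $x_n/n$ converges strongly, almost surely, to the vector (2.5) formed with $A_{31}=\delta(I-S)$ and $A_{32}=0$. If each of $T_1,T_2,S$ has a fixed point, then $\|x_n\|=O(\sqrt n)$, whether or not $\Omega$ is empty.*

*Proof.* The mapping $I-S$ is $\frac{1-k}2$-inverse strongly monotone, so Theorem 3.1 applies. □

**Corollary 3.2.** *Let $T_i=\operatorname{prox}_{\varphi_i}$, where $\varphi_1,\dots,\varphi_m$ are proper lower semicontinuous convex functions on $H$. Then $\Delta_n\le n^{3/4+o(1)}$. If the $\varphi_i$ are bounded below, then $\Delta_n\le n^{1/4+o(1)}$. The second case includes projections onto arbitrary nonempty closed convex sets. Both exponents are optimal for the respective classes of proximal mappings.*

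*Proof.* The proximal mappings are exactly the mappings $I-\nabla f$ with $f$ convex and $\nabla f$ nonexpansive. Here $f$ is the Moreau envelope of $\varphi$, which has the same infimum [17]. Apply Theorems 3.2 and 3.4 with $L=1$ and $C=H$. □

**Corollary 3.3.** *Let $C\subset\mathbb R^d$ be a polyhedron, let the $A_{ij}$ be affine and satisfy (I), and suppose that $u\ne0$. Then $(\|x_n\|-n\|u\|)/\sqrt n$ converges in law to a centered normal distribution with variance $\varsigma^2$.*

*Proof.* The mapping $\bar T$ is piecewise affine, so $(\bar T-I)(C)$ is closed. By Pazy's theorem [3], $\lim y_n/n$ belongs to the closure of this set. So $\bar Tz=z+u$ for some $z\in C$.

The increments of $\bar T^nz$ have norm at most $\|u\|$ and satisfy (3.1). Hence $\bar T^nz=z+nu$. Averaging (2.4) over $i$, with $K_0=0$, shows that each $I-T_i$ is constant along this orbit. By nonexpansiveness $y_n-nu$ is bounded, and therefore so is $T_iy_n-y_n$. Now apply Theorem 3.3. □

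**Remark 3.1.** In general the centering $\|y_n\|$ in Theorem 3.3 cannot be replaced by $n\|u\|$. For $m=r=1$, $C=[0,\infty)$ and $Ax=-1-(1+x)^{-1/4}$, we have $u=1$ and $y_n-n\sim\frac43n^{3/4}$.

**Remark 3.2.** In $\mathbb R^d$ we have $\mathsf E\|x_n-\mathsf Ex_n\|^2\le d\,\Delta_n^2$, so Theorem 3.2 also bounds the full variance. In infinite dimensions we do not claim its exponents for that quantity. We also do not know whether the factor $\psi(n)$ can be removed for every $L<2$.
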